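\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Convergence Rates for Multi-Level Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of Multi-Level Local SGD for smooth, non-convex objectives and IID data. In this algorithm, workers of different speeds average their models at hubs, and the hubs average with their neighbors in a graph. The best existing bounds depend on the mean \emph{variance} of the workers' deviations from consensus. We replace it by the squared mean \emph{standard deviation}, which is never larger and can be polynomially smaller, and we allow arbitrary positive worker rates. The bound is new even for hierarchical SGD and decentralized SGD with identical workers. If each worker takes at least half a step per local period on average, we prove a lower bound that matches it up to an absolute constant on every network, once the $1/K$ term is of lower order. On symmetric networks, that term is also necessary up to logarithms. One consequence is that mixing matrices with the same eigenvalues can have polynomially different rates.
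\end{abstract}

\section{Introduction}

When Stochastic Gradient Descent (SGD) is distributed over many workers, communication often costs more than computation. Local SGD reduces this cost by averaging the workers' models only periodically \citep{stich}. In many systems, however, no single server reaches every worker, and the workers run at different speeds. \citet{cdp} introduced Multi-Level Local SGD (MLL-SGD) for such systems. In each time step, worker $i$ takes a gradient step with probability $p_i$. Each hub averages its workers' models every $\tau$ steps, and neighboring hubs average their models every $q\tau$ steps.

For $N$ identical workers, the known bounds on the mean squared gradient over $K$ steps have the form
\begin{equation}\label{form.eq}
O\left(\frac{\Delta}{\eta K}+\frac{\eta L\sigma^2}{N}+\eta^2L^2\sigma^2\Lambda\right).
\end{equation}
Here $\eta$ is the step size, $\Delta$ the initial gap, $L$ the smoothness constant, and $\sigma^2$ the gradient variance. The coefficient $\Lambda$ measures the effect of the network. The main theorem of Castiglia et al.\ has $\Lambda=q^2\tau^2/(1-\zeta)^2$, where $1-\zeta$ is the spectral gap of the hub network, and it applies only if every $p_i$ exceeds $2-\sqrt2$. Later work reduced $\Lambda$ in special cases with $p_i=1$. The best results we know are those of \citet{wwcj} for a complete hub network and of \citet{tks} for decentralized SGD.

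Both of these results can be described in the same way. Let $\eta\sigma s_j$ be the standard deviation that gradient noise alone induces in the difference between worker $j$ and the average model. Then their coefficient is the mean of the $s_j^2$. We show that the correct coefficient is the square of the mean of the $s_j$. The two differ when some workers are less well connected than others. If only a fraction $\epsilon$ of the workers stray from consensus, the first is proportional to $\epsilon$ and the second to $\epsilon^2$.

We make three contributions.
1) We prove a convergence bound with the smaller coefficient, for all positive worker rates, all weights, and all hub networks.
2) We prove lower bounds showing that this coefficient is optimal on every network, and that the cost of the step size restriction is nearly unavoidable on symmetric networks.
3) We give networks on which the time needed to reach linear speedup improves on the best previous bounds by a factor $N/\log^2N$, and we show that the eigenvalues of the mixing matrix do not determine the rate.

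Section~\ref{related.sec} reviews earlier work. Sections~\ref{model.sec} and~\ref{alg.sec} recall the model and the algorithm. Section~\ref{main.sec} states our results, whose proofs are in the appendix. Section~\ref{ex.sec} works out examples, and Section~\ref{concl.sec} concludes.

\section{Related Work}\label{related.sec}

\citet{wj} and \citet{kol} analyzed local steps combined with gossip in terms of a spectral gap, and \citet{sun} did the same for the multi-level model. \citet{wwcj} showed how the number $D$ of sub-networks enters when the hubs average exactly, a case known as Hierarchical Local SGD (HL-SGD). For decentralized SGD, \citet{tks} replaced the gap in the noise term by a sum over all eigenvalues $\lambda_d$. Table~\ref{prior.tab} lists the resulting coefficients for IID data. Several of these papers also cover non-IID data, which we do not. \citet{zeh} study random worker activations with non-IID data; their non-convex guarantee leaves a residual error unless the rates tend to one.

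\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Result & Setting & Order of $\Lambda$ in \eqref{form.eq}\\
\midrule
\citet{cdp} & $p_i>2-\sqrt2$ & $q^2\tau^2/(1-\zeta)^2$\\
\citet{sun} & $p_i=1$ & $q\tau/(1-\zeta^2)-1$\\
\citet{wwcj} & $p_i=1$, $\zeta=0$ & $\big(\tau(N-D)+q\tau(D-1)\big)/N$\\
\citet{tks} & $p_i=q=\tau=1$, $D=N$ & $\frac1N\sum_{d\ge2}\lambda_d^2/(1-\lambda_d^2)$\\
Theorem~\ref{upper.thm} & $p_i>0$ & $\Lambda_1$, defined in \eqref{Lambda.eq}\\
\bottomrule
\end{tabular}
\caption{Network coefficients. In each earlier setting, $\Lambda_1$ is at most the listed value.}
\label{prior.tab}
\end{table}

Our upper bound borrows two devices: unrolling the disagreement between workers, as in \citet{wj} and \citet{cdp}, and using the independence of the noise across workers, as in \citet{wwcj} and \citet{tks}. The variance of noisy consensus is a classical measure of a network \citep{xbk,bjmp}, and \citet{vhj} related a similar quantity to decentralized learning. Unsquared distances to consensus are standard in the analysis of subgradient methods \citep{daw}, where they are bounded through the spectral gap. What we add is a way to keep each worker's own standard deviation through the whole non-convex argument, without assuming bounded gradients.

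For lower bounds, \citet{wood} and \citet{gym} showed that a jump in curvature biases Local SGD, and the latter obtained the sharp rate for the convex function gap. We use their piecewise quadratic, with a different argument that applies to any network and to the gradient norm. \citet{pop} and \citet{yah} bound the transient time of decentralized SGD from below for strongly convex objectives, in terms of the spectral gap. The algorithm-independent bound of \citet{lds} gives different functions to different workers. We know of no earlier lower bound for our setting that is sharp on every network.

\section{System Model and Problem Formulation}\label{model.sec}

We use the model of \citet{cdp}. The workers $1,\dots,N$ are partitioned into $D$ non-empty sub-networks, each with one hub. Worker $i$ lies in sub-network $d(i)$. It has a rate $p_i\in(0,1]$ and a weight $a_i>0$, with $\sum_ia_i=1$. Sub-network $d$ has weight $b_d=\sum_{i:d(i)=d}a_i$, and we set $v_i=a_i/b_{d(i)}$.

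All workers start at the same point $x_1\in\R^n$. They seek a stationary point of $F:\R^n\to\R$, using stochastic gradients $g(x)$ drawn with fresh, independent randomness at each call.

\begin{assumption}\label{F.assum}
There are $L,\Delta>0$ and $\sigma,\beta\ge0$ such that, for all $x$ and $y$:
\begin{enumerate}
\item[(a)] $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$;
\item[(b)] $F(x_1)-\inf F\le\Delta$;
\item[(c)] $\E\,g(x)=\nabla F(x)$;
\item[(d)] $\E\|g(x)-\nabla F(x)\|^2\le\beta\|\nabla F(x)\|^2+\sigma^2$.
\end{enumerate}
\end{assumption}

\section{Algorithm}\label{alg.sec}

We analyze MLL-SGD without modification. Time step $k$ has up to three stages.
\begin{enumerate}
\item Worker $i$ subtracts $\eta g_k^{(i)}$ from its model $x_k^{(i)}$. Here $g_k^{(i)}=\theta_k^{(i)}g(x_k^{(i)})$, and the $\theta_k^{(i)}$ are independent Bernoulli$(p_i)$ variables.
\item If $\tau$ divides $k$, each hub averages its workers' models with the weights $v_i$.
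\item If $q\tau$ divides $k$, hub $d$ then takes a combination of the hub models, giving weight $H_{cd}$ to hub $c$.
\end{enumerate}
After any averaging, the workers copy the model of their hub.

\begin{assumption}\label{H.assum}
The $D\times D$ matrix $H$ is non-negative and column stochastic, and $H_{cd}b_d=H_{dc}b_c$ for all $c,d$. Its eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_D$ satisfy $\zeta:=\max_{d\ge2}|\lambda_d|<1$. If $D=1$, we set $\zeta=0$.
\end{assumption}

HL-SGD is the case $H=b\one^T$, and decentralized SGD is the case $D=N$, $q=\tau=1$.

\section{Analysis}\label{main.sec}

Let $X_k$ and $G_k$ be the matrices with columns $x_k^{(i)}$ and $g_k^{(i)}$. Define $V_{ij}=v_i\,1[d(i)=d(j)]$, $Z_{ij}=v_iH_{d(i)d(j)}$, and $A=a\one^T$. The algorithm is
\begin{equation}\label{rec.eq}
X_{k+1}=(X_k-\eta G_k)T_k,
\end{equation}
where $T_k=Z$ if $q\tau$ divides $k$, $T_k=V$ at the other multiples of $\tau$, and $T_k=I$ otherwise. Like Castiglia et al., we measure the gradient at the average model $u_k=X_ka$. We write
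\[
P=\sum_ia_ip_i,\qquad \pi_i=\frac{a_ip_i}{P},\qquad Q=\sum_ia_i\pi_i,\qquad \bar\beta=\beta+1-p_{\min}.
\]

As a gradient ages, it is spread over the workers by the matrices $M_{-1}=I$, $M_0=V$, and $M_m=Z^m$ for $m\ge1$, in this order. It spends at most $n_m$ steps at stage $m$, where
\[
n_{-1}=\tau-1,\qquad n_0=(q-1)\tau,\qquad n_m=q\tau\quad(m\ge1).
\]
With $B_m=M_m-A$, we define the deviation $s_j\ge0$ of worker $j$ and two network coefficients:
\begin{equation}\label{Lambda.eq}
s_j^2=\sum_{m\ge-1}n_m\sum_ip_i(B_m)_{ij}^2,\qquad
\Lambda_1=\Big(\sum_j\pi_js_j\Big)^2,\qquad
\Lambda_2=\sum_j\pi_js_j^2.
\end{equation}
The step size is limited by the mixing times
\[
R_2=\frac{p_{\max}\,q\tau}{1-\zeta},\qquad R_1=\kappa R_2,\qquad\text{where }\kappa=3+2\ln(1/b_{\min}).
\]
Our main result is the following.

\begin{theorem}\label{upper.thm}
Let Assumptions~\ref{F.assum} and~\ref{H.assum} hold. Let $r\in\{1,2\}$ and $\Gamma_r=R_r+\sqrt{\bar\beta R_r}+\bar\beta a_{\max}$. If $\eta L\Gamma_r\le1/8$, then for every $K\ge1$,
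\begin{equation}\label{upper.eq}
\frac1K\sum_{k=1}^K\E\|\nabla F(u_k)\|^2\le\frac{4\Delta}{\eta PK}+2\eta L\sigma^2Q+7\eta^2L^2\sigma^2\Lambda_r .
\end{equation}
\end{theorem}

The next proposition relates this bound to Table~\ref{prior.tab}.

\begin{proposition}\label{Lambda.prop}
We have $\Lambda_1\le\Lambda_2\le p_{\max}\big(q\tau/(1-\zeta^2)-1\big)$, and $\Lambda_1=\Lambda_2$ exactly when all $s_j$ are equal. If $a_i=1/N$ and $p_i=p$ for all $i$, then
\[
\Lambda_2=\frac pN\Big((\tau-1)(N-D)+(q\tau-1)(D-1)+q\tau\sum_{d\ge2}\frac{\lambda_d^2}{1-\lambda_d^2}\Big).
\]
\end{proposition}

Thus the case $r=2$ recovers or improves every earlier entry of the table, with step sizes of the same order when $\beta=O(1)$. Compared with the theorem of Castiglia et al., it removes the threshold on $p_i$, and its coefficient is at most the square root of theirs. The case $r=1$ lowers the coefficient further, at the price of a factor at most $\kappa$ in the step size. For equal weights, $\kappa\le3+2\ln N$.

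To state the tuned rate, let
\[
\Psi_r(K)=\sqrt{\frac{L\Delta\sigma^2Q}{PK}}+\left(\frac{L\Delta\sigma\sqrt{\Lambda_r}}{PK}\right)^{2/3}.
\]
Substitution in \eqref{upper.eq} gives the following, where $1/0=\infty$.

\begin{corollary}\label{rate.cor}
Let $\eta$ be the smallest of $\frac1{8L\Gamma_r}$, $\big(\frac{\Delta}{L\sigma^2QPK}\big)^{1/2}$, and $\big(\frac{\Delta}{L^2\sigma^2\Lambda_rPK}\big)^{1/3}$. Then
\[
\frac1K\sum_{k=1}^K\E\|\nabla F(u_k)\|^2\le11\,\Psi_r(K)+\frac{32L\Delta\Gamma_r}{PK}.
\]
\end{corollary}

For equal weights, $Q/P=1/\sum_ip_i$. The leading term is then that of serial SGD with the same expected number of gradients, however slow some of the workers are.

We now turn to lower bounds. Fix the network, the rates, the weights, and $L,\Delta,\sigma$. Let $\cE(\eta,K)$ be the supremum of the left side of \eqref{upper.eq} over all $n,F,g,x_1$ that satisfy Assumption~\ref{F.assum} with $\beta=0$. In particular, the hard instance may depend on $\eta$. Below, $c_0=1/2560$, and $c$ denotes a positive absolute constant.

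\begin{theorem}\label{lower.thm}
Let Assumption~\ref{H.assum} hold, let $p_i\tau\ge1/2$ for all $i$, and let $K\ge R_1/(c_0P)$. For every $\eta>0$, with $\bar\eta=\min\{\eta,c_0/(LR_1)\}$,
\[
\cE(\eta,K)\ge c\min\Big\{L\Delta,\ \frac{\Delta}{\eta PK}+\bar\eta L\sigma^2Q+\bar\eta^2L^2\sigma^2\Lambda_1\Big\}.
\]
If $\eta LPK\ge1$, the minimum with $L\Delta$ can be dropped.
\end{theorem}

Hence \eqref{upper.eq} with $r=1$ is exact, up to an absolute constant, for all $\eta$ between $1/(LPK)$ and $c_0/(LR_1)$. This holds for each network separately. The condition on the rates includes all rates allowed by Castiglia et al. Since Theorem~\ref{lower.thm} covers large steps too, it also determines the tuned rate.

\begin{corollary}\label{sharp.cor}
If $p_i\tau\ge1/2$ for all $i$ and $L\Delta R_1/(c_0PK)\le\Psi_1(K)\le L\Delta$, then
\[
c\,\Psi_1(K)\le\inf_{\eta>0}\cE(\eta,K)\le12\,\Psi_1(K).
\]
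\end{corollary}

When $\sigma>0$, the condition on $\Psi_1$ holds for all large $K$. For smaller $K$, the $1/K$ term of Corollary~\ref{rate.cor} can dominate. Its dependence on the network might appear to be an artifact, since identical workers without noise simply run gradient descent. Our last theorem shows that a small amount of noise makes this dependence real.

Call the system \emph{symmetric} if it has $D\ge2$ sub-networks of equal size, $a_i=1/N$, $p_i=1$, and every power of $H$ has a constant diagonal. Examples are Local SGD, HL-SGD with equal groups, and rings, tori, and hypercubes of hubs with uniform edge weights.

\begin{theorem}\label{gap.thm}
Consider a symmetric system satisfying Assumption~\ref{H.assum}. Let $\sigma>0$ and $\ell=\ln\big(2NR_2(1+L\Delta/\sigma^2)\big)$. For every $\eta>0$ and $K\ge R_2$,
\[
\cE(\eta,K)\ge\frac{c\,L\Delta R_2}{\ell K}.
\]
\end{theorem}

In a symmetric system all $s_j$ are equal, so $\Psi_1=\Psi_2$. Whenever $K\ge R_2$ and $\Psi_1(K)\le L\Delta$, the optimally tuned error is therefore $\Psi_1(K)+L\Delta R_2/K$ up to a factor $O(\kappa\ell)$. The upper bound is Corollary~\ref{rate.cor} with $r=2$. The lower bound is Corollary~\ref{sharp.cor} where it applies, and Theorem~\ref{gap.thm} elsewhere.

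\section{Examples}\label{ex.sec}

In this section, $a_i=1/N$, $p_i=1$, $\beta=0$, and $L=\Delta=\sigma=1$. The \emph{transient time} of a bound is the horizon beyond which it is $O(1/\sqrt{NK})$. For Corollary~\ref{rate.cor}, it is $O(N^3\Lambda_r^2+NR_r^2)$.

Let $N\ge4$ be a square, and divide the workers into $\sqrt N$ groups. Let $\Pi$ be the matrix that averages within groups. Since $\Pi-A$ is an orthogonal projection of rank $\sqrt N-1$, the numbers
\[
t_j=\sum_i(\Pi-A)_{ij}^2=\Pi_{jj}-1/N
\]
have mean $(\sqrt N-1)/N$. In the \emph{balanced} partition, the groups have equal size and all $t_j$ are equal. In the \emph{lopsided} partition, all groups but one are singletons. Then $t_j\le1$ for the singletons and $t_j\le N^{-3/2}$ in the large group, so $\big(\frac1N\sum_j\sqrt{t_j}\big)^2\le4/N$.

We first consider HL-SGD with the lopsided groups as sub-networks, $\tau=1$, and $q\ge2$. Here $s_j^2=(q-1)t_j$, so $\Lambda_2=\Theta(q/\sqrt N)$ and $\Lambda_1\le4q/N$. The transient time is of order $q^4N^3$ for the bound of \citet{cdp} and at least $q^2N^2$ for that of \citet{wwcj}. Ours is $O(q^2N\log^2N)$.

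We next consider decentralized SGD with $H=(\Pi+A)/2$. Then $B_m=2^{-m}(\Pi-A)$ for $m\ge1$, so $s_j^2=t_j/3$ and $\zeta=1/2$. For the lopsided partition, the bound of \citet{tks} has transient time $\Theta(N^2)$, and ours has $O(N\log^2N)$.

This $H$ has the same eigenvalues for both partitions. At $K=N$ with $N$ large, the tuned worst-case error is $O(N^{-1}\log N)$ for the lopsided partition, by Corollary~\ref{rate.cor}. For the balanced partition it is $\Theta(N^{-5/6})$, by Corollary~\ref{sharp.cor}. No bound that depends on $H$ only through its eigenvalues can therefore be sharp on all networks.

Finally, decentralized SGD on a ring with weights $1/3$ has $R_2=\Theta(N^2)$. By Theorem~\ref{gap.thm}, every valid bound has transient time $\Omega(N^5/\log^2N)$. The $O(N^5)$ bound of \citet{tks} for the ring is thus optimal up to logarithms.

\section{Conclusion}\label{concl.sec}

We have shown that the noise cost of the network in MLL-SGD is set by the mean standard deviation of the workers from consensus, with upper and lower bounds that match on every network. Three questions remain open: the exact $1/K$ term on irregular networks, the sharp coefficient when $p_i\tau$ is much smaller than one, and the extension to non-IID data.

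\appendix

\section{Proof of Theorem~\ref{upper.thm}}

We take second moments over time and randomness first, and only then a norm over the workers. The bias of the average model needs only the $\ell_1$ norm over workers. An $\ell_\infty$ estimate controls the part of the noise that grows with the gradient.

\subsection{Preliminaries}

For a random sequence $y=(y_1,\dots,y_K)$, let $\tn{y}^2=\frac1K\sum_k\E\|y_k\|^2$. This is a Hilbert space norm. By Assumption~\ref{F.assum} and induction on $k$, it is finite for every sequence below.

For a family $y=(y^{(1)},\dots,y^{(N)})$ of such sequences and a probability vector $w$, let
\[
\|y\|_{\rho,w}=\Big(\sum_iw_i\tn{y^{(i)}}^\rho\Big)^{1/\rho}\quad(\rho=1,2),\qquad \|y\|_{\infty,w}=\max_i\tn{y^{(i)}}.
\]
We write $\|y\|_\rho$ when $w=\pi$, and we use the same notation for vectors in $\R^N$. Thus $\Lambda_r=\|s\|_r^2$. Matrices act on families by $(yM)^{(j)}=\sum_iM_{ij}y^{(i)}$, and $(py)^{(i)}=p_iy^{(i)}$. We also set
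\[
R_\infty=R_1,\qquad m_0=\Big\lfloor\frac{\ln(1/b_{\min})}{1-\zeta}\Big\rfloor,\qquad C_{ij}=p_i\sum_mn_m(B_m)_{ij}^2,
\]
so that $s_j^2=\sum_iC_{ij}$. We use the convention $0^0=1$.

Write $k-1=Jq\tau+l\tau+f$ with $0\le l<q$ and $0\le f<\tau$. Partition $\{1,\dots,k-1\}$ into the integer intervals
\[
\cT_{-1}(k)=(Jq\tau+l\tau,\,k-1],\quad
\cT_0(k)=(Jq\tau,\,Jq\tau+l\tau],\quad
\cT_m(k)=((J-m)q\tau,\,(J-m+1)q\tau]
\]
for $1\le m\le J$, with $\cT_m(k)$ empty for $m>J$. Then
\begin{equation}\label{count.eq}
|\cT_m(k)|\le n_m\ \text{ for each }k,\qquad |\{k:t\in\cT_m(k)\}|\le n_m\ \text{ for each }t.
\end{equation}
Define a linear map on families by
\[
(\cD y)_k^{(j)}=\sum_m\sum_{t\in\cT_m(k)}\sum_i(B_m)_{ij}\,y_t^{(i)}.
\]

Let $\E_k$ denote expectation given the history before step $k$, and let $\varepsilon_k^{(i)}=g_k^{(i)}-p_i\nabla F(x_k^{(i)})$. Given this history, these variables are centered and independent over $i$. So they are pairwise orthogonal in $L^2$ over all pairs $(k,i)$. By Assumption~\ref{F.assum},
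\begin{equation}\label{var.eq}
\E_k\|\varepsilon_k^{(i)}\|^2=p_i\E_k\|g(x_k^{(i)})\|^2-p_i^2\|\nabla F(x_k^{(i)})\|^2\le p_i\big(\sigma^2+\bar\beta\|\nabla F(x_k^{(i)})\|^2\big).
\end{equation}
Finally, let
\[
\gamma=\tn{\nabla F(u)},\qquad e_i=\tn{x^{(i)}-u},\qquad h_i=\tn{\nabla F(x^{(i)})},\qquad \cH_k=\sum_i\pi_i\nabla F(x_k^{(i)}).
\]
The left side of \eqref{upper.eq} is $\gamma^2$, and smoothness gives $h_i\le\gamma+Le_i$.

\subsection{Lemmas and Propositions}

\begin{lemma}\label{mix.lem}
Let $\delta_{2,m}=\zeta^{\max\{m,0\}}$ and $\delta_{1,m}=\delta_{\infty,m}=\max_j\sum_i|(B_m)_{ij}|$. For $\rho\in\{1,2,\infty\}$,
\[
\|yB_m\|_{\rho,a}\le\delta_{\rho,m}\|y\|_{\rho,a}\qquad\text{and}\qquad p_{\max}\sum_mn_m\delta_{\rho,m}\le R_\rho .
\]
Moreover, $|(B_m)_{ij}|\le a_i\zeta^{m-m_0-1}$ for $m>m_0$.
\end{lemma}

\begin{proof}
Let $\mathsf U_{ic}=v_i1[d(i)=c]$ and $\mathsf J_{cj}=1[d(j)=c]$. Then $\mathsf{JU}=I$, $V=\mathsf{UJ}$, $Z=\mathsf UH\mathsf J$, and $A=\mathsf Ub\one^T\mathsf J$. For $m\ge0$ this gives
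\begin{equation}\label{B.eq}
B_m=\mathsf U(H^m-b\one^T)\mathsf J,\qquad (B_m)_{ij}=a_i\Big(\frac{(H^m)_{d(i)d(j)}}{b_{d(i)}}-1\Big).
\end{equation}
By Assumption~\ref{H.assum}, $(B_m)_{ij}a_j=(B_m)_{ji}a_i$. This identity also holds for $m=-1$.

The norm bound for $\rho=\infty$ is the triangle inequality. For $\rho=1$, it follows from $\sum_ja_j|(B_m)_{ij}|=a_i\sum_j|(B_m)_{ji}|\le a_i\delta_{1,m}$. For $\rho=2$, the map $y\mapsto yB_m$ is self-adjoint, so its norm is the spectral radius of $B_m$. The matrices $B_{-1}$ and $B_0$ are projections. For $m\ge1$, \eqref{B.eq} and $\mathsf{JU}=I$ show that $B_m$ has the same non-zero eigenvalues as $H^m-b\one^T$, whose eigenvalues are $0,\lambda_2^m,\dots,\lambda_D^m$. This proves the norm bound, and $\sum_mn_m\delta_{2,m}\le q\tau/(1-\zeta)$.

The matrix with entries $\sqrt{b_cb_d}\,\big((H^m)_{cd}/b_c-1\big)$ is symmetric and similar to $H^m-b\one^T$. Its entries are thus at most $\zeta^m$ in absolute value, and $|(B_m)_{ij}|\le a_i\zeta^m/b_{\min}$. The last claim follows because $\zeta^{m_0+1}\le e^{-(1-\zeta)(m_0+1)}\le b_{\min}$. Using it for $m>m_0$, and $\delta_{1,m}\le2$ for $m\le m_0$, we get
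\[
\sum_mn_m\delta_{1,m}\le q\tau\Big(2+2m_0+\frac1{1-\zeta}\Big)\le\frac{\kappa q\tau}{1-\zeta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{C.lem}
For all $i$ and $j$, we have $s_j^2\le R_1$ and $\sum_j\pi_jC_{ij}\le\pi_i\,p_{\max}\big(q\tau/(1-\zeta^2)-1\big)\le\pi_iR_2$.
\end{lemma}

\begin{proof}
The entries of $B_m$ lie in $[-1,1]$, so $s_j^2\le p_{\max}\sum_mn_m\delta_{1,m}\le R_1$. Applying Lemma~\ref{mix.lem} with $\rho=2$ to a family supported on worker $i$ gives $\sum_ja_j(B_m)_{ij}^2\le a_i\delta_{2,m}^2$. Hence $\sum_j\pi_jC_{ij}\le\pi_ip_{\max}\sum_mn_m\delta_{2,m}^2$, and the last sum equals $q\tau/(1-\zeta^2)-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Lambda.prop}]
The comparison of $\Lambda_1$ with $\Lambda_2$ is Jensen's inequality. The bound on $\Lambda_2$ follows by summing Lemma~\ref{C.lem} over $i$. For equal weights and rates, $B_m$ is symmetric and $\Lambda_2=\frac pN\sum_mn_m\operatorname{Tr}B_m^2$. These traces are $N-1$ for $m=-1$, $D-1$ for $m=0$, and $\sum_{d\ge2}\lambda_d^{2m}$ for $m\ge1$.
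\end{proof}

\begin{lemma}\label{D.lem}
The map $\cD$ has the following properties.
\begin{enumerate}
\item[(a)] $x^{(j)}-u=-\eta(\cD g)^{(j)}$, where $g$ is the family $(g_k^{(i)})$.
\item[(b)] If the $y_t^{(i)}$ are pairwise orthogonal in $L^2$ and $\tn{y^{(i)}}^2\le p_iw_i$, then $\tn{(\cD y)^{(j)}}^2\le\sum_iC_{ij}w_i$.
\item[(c)] For every family $y$ and $\rho\in\{1,2,\infty\}$, $\|\cD(py)\|_\rho\le R_\rho\|y\|_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $T_kA=AT_k=A$ and $X_1(I-A)=0$. Unrolling \eqref{rec.eq} gives
\[
X_k(I-A)=-\eta\sum_{t<k}G_t(T_t\cdots T_{k-1}-A).
\]
Since $V^2=V$ and $VZ=ZV=Z$, the product $T_t\cdots T_{k-1}$ equals $M_m$ for $t\in\cT_m(k)$.

(b) By orthogonality, $\E\|(\cD y)_k^{(j)}\|^2=\sum_m\sum_{t\in\cT_m(k)}\sum_i(B_m)_{ij}^2\E\|y_t^{(i)}\|^2$. Average over $k$ and use \eqref{count.eq}.

(c) By \eqref{count.eq} and Cauchy--Schwarz, the map sending a sequence $(z_k)$ to $(\sum_{t\in\cT_m(k)}z_t)_k$ has norm at most $n_m$ with respect to $\tn{\cdot}$. So Lemma~\ref{mix.lem} gives $\|\cD(py)\|_{\rho,a}\le(R_\rho/p_{\max})\|py\|_{\rho,a}$. Combine this with
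\[
\|\cdot\|_{\rho,\pi}\le(p_{\max}/P)^{1/\rho}\|\cdot\|_{\rho,a},\qquad
\|py\|_{\rho,a}\le p_{\max}^{1-1/\rho}P^{1/\rho}\|y\|_{\rho,\pi}.\qedhere
\]
\end{proof}

\begin{lemma}\label{cons.lem}
Suppose $\eta L\Gamma_r\le1/8$. Let $r'=\infty$ if $r=1$, and $r'=2$ if $r=2$. Then
\[
\|h\|_{r'}\le\tfrac87\big(\gamma+\eta L\sigma\|s\|_{r'}\big),\qquad
L\|e\|_1\le\tfrac43\eta L\sigma\sqrt{\Lambda_r}+\tfrac16\gamma .
\]
\end{lemma}

\begin{proof}
Let $\nu_j=(\sum_iC_{ij}h_i^2)^{1/2}$. Write $g=\varepsilon+p\nabla F(x)$ in Lemma~\ref{D.lem}(a). Apply part (b) and \eqref{var.eq} to the first summand, and part (c) to the second. For $\rho\in\{1,2,\infty\}$ this gives
\begin{equation}\label{master.eq}
\|e\|_\rho\le\eta\sigma\|s\|_\rho+\eta\sqrt{\bar\beta}\,\|\nu\|_\rho+\eta R_\rho\|h\|_\rho .
\end{equation}
We have $\nu_j\le s_j\|h\|_\infty$. Together with Lemma~\ref{C.lem}, this shows $\|\nu\|_{r'}\le\sqrt{R_r}\|h\|_{r'}$ for both values of $r$.

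Put $\epsilon_1=\eta LR_r$ and $\epsilon_2=\eta L\sqrt{\bar\beta R_r}$, so that $\epsilon_1+\epsilon_2\le1/8$. As $R_{r'}=R_r$, taking $\rho=r'$ in \eqref{master.eq} yields $L\|e\|_{r'}\le\eta L\sigma\|s\|_{r'}+\frac18(\gamma+L\|e\|_{r'})$. Therefore
\[
L\|e\|_{r'}\le\tfrac87\eta L\sigma\|s\|_{r'}+\tfrac17\gamma .
\]
This implies the first claim. For $r=2$ it also implies the second, since $\|e\|_1\le\|e\|_2$.

For $r=1$, the first claim and $\|s\|_1\le\|s\|_\infty\le\sqrt{R_1}$ give
\begin{equation}\label{nu.eq}
\|\nu\|_1\le\|s\|_1\|h\|_\infty\le\tfrac87\sqrt{R_1}\,\big(\gamma+\eta L\sigma\|s\|_1\big).
\end{equation}
Now take $\rho=1$ in \eqref{master.eq}:
\[
(1-\epsilon_1)L\|e\|_1\le\big(1+\tfrac87\epsilon_2\big)\eta L\sigma\|s\|_1+\big(\epsilon_1+\tfrac87\epsilon_2\big)\gamma\le\tfrac87\eta L\sigma\|s\|_1+\tfrac17\gamma .
\]
The second claim follows from $64/49\le4/3$ and $8/49\le1/6$.
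\end{proof}

\subsection{Proof of Theorem~\ref{upper.thm}}

Since $T_ka=a$, we have $u_{k+1}=u_k-\eta P\cH_k-\eta\sum_ia_i\varepsilon_k^{(i)}$. Smoothness and \eqref{var.eq} give
\[
\E_kF(u_{k+1})\le F(u_k)-\eta P\langle\nabla F(u_k),\cH_k\rangle+\frac{\eta^2LP^2}2\|\cH_k\|^2+\frac{\eta^2LP}2\sum_ia_i\pi_i\big(\sigma^2+\bar\beta\|\nabla F(x_k^{(i)})\|^2\big).
\]
Expand the inner product by $2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|y-z\|^2$. As $\eta LP\le\eta LR_r\le1$, the terms in $\|\cH_k\|^2$ can be dropped. The triangle inequality gives $\tn{\nabla F(u)-\cH}\le L\|e\|_1$. Taking expectations and summing over $k$, we obtain
\begin{equation}\label{descent.eq}
\gamma^2\le\frac{2\Delta}{\eta PK}+\eta L\sigma^2Q+L^2\|e\|_1^2+\eta L\bar\beta\sum_ia_i\pi_ih_i^2 .
\end{equation}
By Lemma~\ref{cons.lem}, $L^2\|e\|_1^2\le\frac{32}9\eta^2L^2\sigma^2\Lambda_r+\frac1{18}\gamma^2$.

For the last term of \eqref{descent.eq}, we use Lemma~\ref{cons.lem} with $Q\le a_{\max}$, $\eta L\bar\beta a_{\max}\le1/8$, and $\eta^2L^2\bar\beta R_r\le1/64$. If $r=1$, that term is at most
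\[
\eta L\bar\beta Q\|h\|_\infty^2\le\tfrac{128}{49}\eta L\bar\beta Q\big(\gamma^2+\eta^2L^2\sigma^2R_1\big)\le\tfrac13\gamma^2+\tfrac1{24}\eta L\sigma^2Q .
\]
If $r=2$, it is at most $\frac18\|h\|_2^2\le\frac13(\gamma^2+\eta^2L^2\sigma^2\Lambda_2)$. In both cases,
\[
\tfrac{11}{18}\gamma^2\le\frac{2\Delta}{\eta PK}+\tfrac{25}{24}\eta L\sigma^2Q+\tfrac{35}9\eta^2L^2\sigma^2\Lambda_r,
\]
which implies \eqref{upper.eq}. \qed

\section{Proof of Theorem~\ref{lower.thm}}

\subsection{Lemmas}

The first lemma is the usual obstruction to small step sizes.

\begin{lemma}\label{huber.lem}
For every network and all $\eta$ and $K$, $\cE(\eta,K)\ge\frac18\min\{L\Delta,\Delta/(\eta PK)\}$.
\end{lemma}

\begin{proof}
Let $\epsilon^2=\frac14\min\{L\Delta,\Delta/(\eta PK)\}$. On $\R$, let $F(0)=0$ and let $F'(x)$ be $Lx$ clipped to $[-\epsilon,\epsilon]$. Use exact gradients and $x_1=\Delta/\epsilon$. Assumption~\ref{F.assum} holds, and $\E|u_k-x_1|\le\eta PK\epsilon\le x_1/4$ for $k\le K$. With probability at least $1/2$, we thus have $u_k\ge x_1/2\ge\epsilon/L$, and then $F'(u_k)=\epsilon$.
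\end{proof}

The second shows that $s_j$ also governs the first absolute moment of the noise.

\begin{lemma}\label{abs.lem}
Suppose $p_i\tau\ge1/2$ for all $i$, and let $\xi_t^{(i)}$ be independent uniform signs, independent of the $\theta_t^{(i)}$. Call $k=Jq\tau+l\tau+f+1$ \emph{good} if $J\ge m_0$, $l\ge(q-1)/2$, and $f\ge(\tau-1)/2$. For good $k$,
\[
\E\big|(\cD(\theta\xi))_k^{(j)}\big|\ge\tfrac15\big(s_j-\sqrt{R_2Q}\big).
\]
\end{lemma}

\begin{proof}
The variable in question is $S=\sum_{m,i}(B_m)_{ij}S_{m,i}$, where the $S_{m,i}=\sum_{t\in\cT_m(k)}\theta_t^{(i)}\xi_t^{(i)}$ are independent and symmetric. For good $k$, every non-empty $\cT_m(k)$ has at least $\tau/4$ elements. For such a block, $w=\E S_{m,i}^2=p_i|\cT_m(k)|\ge1/8$, so $\E S_{m,i}^4\le w+3w^2\le11w^2$. Expanding $S^4$ gives $\E S^4\le11(\E S^2)^2$. By H\"older's inequality, $\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$, and hence $\E|S|\ge(\E S^2/11)^{1/2}$.

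For good $k$ and $m\le m_0$, we have $|\cT_m(k)|\ge n_m/2$. By Lemma~\ref{mix.lem}, the terms with $m>m_0$ contribute at most $q\tau\sum_ip_ia_i^2/(1-\zeta)\le R_2Q$ to $s_j^2$. So $s_j^2\le2\E S^2+R_2Q$, and $s_j\le\sqrt{22}\,\E|S|+\sqrt{R_2Q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower.thm}}

If $\eta LPK<1$, Lemma~\ref{huber.lem} proves the theorem. Assume $\eta LPK\ge1$. The same lemma supplies the term $\Delta/(\eta PK)$, so it suffices to give an instance for the other two terms.

Let $\mu=L\bar\eta/\eta\le L$. The hypotheses imply $\eta\mu R_1\le c_0$ and $\eta\mu PK\ge1$. On $\R$, take
\[
F'(x)=\tfrac\mu4(3x+|x|),\qquad g(x)=F'(x)+\sigma\xi,\qquad x_1=0,
\]
where $\xi$ is a uniform sign. The function $F$ is $\mu$-smooth and is minimized at $x_1$. Put
\[
U=\tn{u},\qquad\omega=\eta\sigma\sqrt{\Lambda_1},\qquad\alpha=\sigma\sqrt{\eta Q/\mu}.
\]
We have $\mu U/2\le\gamma\le\mu U$ and $\mu^2(\alpha^2+\omega^2)=\bar\eta L\sigma^2Q+\bar\eta^2L^2\sigma^2\Lambda_1$. It is therefore enough to bound $\alpha$ and $\omega$ by absolute multiples of $U$.

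\emph{Step 1: the disagreement is mostly noise.}
Here $\bar\beta\le1$ and $R_1\ge3p_{\max}\tau\ge1$, so $\Gamma_1\le3R_1$. Lemma~\ref{cons.lem} thus applies with $r=1$ and with $\mu$ in place of $L$. Together with \eqref{nu.eq}, it gives
\begin{equation}\label{h1.eq}
\|h\|_1\le\gamma+\mu\|e\|_1\le2\mu(U+\omega),\qquad\|\nu\|_1\le\tfrac87\mu\sqrt{R_1}\,(U+\omega).
\end{equation}
Write $x^{(j)}=u+W^{(j)}+Y^{(j)}$, where
\[
W=-\eta\sigma\cD(\theta\xi),\qquad Y=-\eta\cD\big((\theta-p)F'(x)\big)-\eta\cD\big(pF'(x)\big).
\]
Parts (b) and (c) of Lemma~\ref{D.lem} apply to the two summands of $Y$. They give
\begin{equation}\label{Y.eq}
\|Y\|_1\le\eta\|\nu\|_1+\eta R_1\|h\|_1\le4c_0(U+\omega).
\end{equation}

\emph{Step 2: the first moment.}
By averaging, there is $K'\in(K/2,K]$ with $\E u_{K'}^2\le2U^2$. The steps $k<K'$ contain at least $K/(2q\tau)-1$ complete periods of length $q\tau$. Since $K\ge R_1/(c_0P)\ge q\tau(m_0+1)/c_0$, at least $K/(4q\tau)$ of these periods have $J\ge m_0$. At least a quarter of the steps in each such period are good. Hence $K'-1\ge K/4$, and there are at least $K/16$ good steps before $K'$. Since $\eta\sigma\sqrt{R_2Q}=\sqrt{\eta\mu R_2}\,\alpha\le\alpha$, Lemma~\ref{abs.lem} yields
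\[
\sum_{k<K'}\sum_j\pi_j\E|W_k^{(j)}|\ge\frac{K(\omega-\alpha)}{80}.
\]
The variable $W_k^{(j)}$ is centered and $F'$ is $\mu$-Lipschitz, so
\[
\E F'(x_k^{(j)})\ge\tfrac\mu4\E|W_k^{(j)}|-\mu\E|u_k|-\mu\E|Y_k^{(j)}|.
\]
Summing the identity $\E u_{k+1}=\E u_k-\eta P\,\E\cH_k$ over $k<K'$, we find
\[
\sqrt2\,U\ge-\E u_{K'}\ge\eta\mu PK\Big(\frac{\omega-\alpha}{320}-U-\|Y\|_1\Big).
\]
Using $\eta\mu PK\ge1$, \eqref{Y.eq}, and $4c_0=1/640$, we conclude that
\begin{equation}\label{omega.eq}
\omega\le2\alpha+1600\,U.
\end{equation}

\emph{Step 3: the second moment.}
The signs at step $k$ are independent of the history and of the activations. Hence
\[
\E u_{k+1}^2\ge\E u_k^2-2\eta P\,\E[u_k\cH_k]+\eta^2\sigma^2PQ.
\]
Sum over $k<K'$, and use Cauchy--Schwarz with $\tn{\cH}\le\|h\|_1$:
\[
\tfrac14\eta^2\sigma^2PQK\le2U^2+2\eta PKU\|h\|_1.
\]
Dividing by $\eta\mu PK\ge1$ and applying \eqref{h1.eq} gives $\alpha^2\le24U^2+16U\omega$. By \eqref{omega.eq}, $\alpha^2\le25624\,U^2+32\,U\alpha$. Thus $\alpha\le200\,U$ and $\omega\le2000\,U$. \qed

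\subsection{Proof of Corollary~\ref{sharp.cor}}

The upper bound follows from Corollary~\ref{rate.cor} and $\Gamma_1\le3R_1$. The hypothesis implies $K\ge R_1/(c_0P)$, so Theorem~\ref{lower.thm} applies to every $\eta$. If $\Delta/(\eta PK)\ge\Psi_1$, it gives the lower bound at once. Otherwise, let
\[
x=\frac{\Delta}{\bar\eta PK},\qquad y=\bar\eta L\sigma^2Q,\qquad z=\bar\eta^2L^2\sigma^2\Lambda_1.
\]
Then $x\le\Psi_1$ and $\Psi_1=(xy)^{1/2}+(x^2z)^{1/3}$. Hence $y\ge\Psi_1/4$ or $z\ge\Psi_1/8$, and Theorem~\ref{lower.thm} again gives the lower bound. \qed

\section{Proof of Theorem~\ref{gap.thm}}

\citet{tks} remark that workers on a non-convex objective may approach different stationary points, whose average need not be stationary. Our construction uses a related effect. The workers leave a local maximum in different directions, and their average enters a steep region that no worker visits.

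\subsection{Preliminaries}

Suppose first that $R_2<64\ell$. For $F(x)=Lx^2/2$ with $F(x_1)=\Delta$, the term $k=1$ alone gives $\cE\ge2L\Delta/K$, which suffices.

Now assume $R_2\ge64\ell$, and set
\[
K_0=\lfloor R_2/4\rfloor,\qquad\vartheta=8\ell/K_0,\qquad\mu=\vartheta/\eta.
\]
Then $8\le K_0\le K$ and $1/K_0\le\vartheta\le64\ell/R_2\le1$. It suffices to show $\cE\ge cL\Delta/(\vartheta K)$. If $\mu>L/8$, this follows from Lemma~\ref{huber.lem}. So assume $\mu\le L/8$.

For $2\le k\le K_0$, let $\Phi_k=T_1\cdots T_{k-1}$ and $\chi_k=\sum_i(\Phi_k)_{ij}^2$. According as $\Phi_k$ is $I$, $V$, or $Z^m$, symmetry of the system gives $\chi_k=1$, $D/N$, or $\operatorname{Tr}(H^{2m})/N$. So $\chi_k$ is independent of $j$ and non-increasing in $k$. As $m\le1/(4(1-\zeta))$, we have $\operatorname{Tr}H^{2m}\ge1+\zeta^{2m}\ge3/2$. Therefore
\begin{equation}\label{chi.eq}
\frac3{2N}\le\chi_k\le1.
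\end{equation}
Let $\Omega_k=(1+\vartheta)^{k-2}\sqrt{\chi_k}$, and let $k_*$ maximize $\Omega_k$ over $2\le k\le K_0$. Since $(1+\vartheta)^{K_0-2}\ge e^{\vartheta K_0/4}=e^{2\ell}$,
\begin{equation}\label{Omega.eq}
(1+\vartheta)^{k_*-2}\ge\Omega_{k_*}\ge e^{2\ell}/\sqrt N\ge e^\ell\ge4.
\end{equation}

\subsection{The Instance}

Write $x=(z,y,w)\in\R\times\R^{N^2}\times\R$, and let $\varrho=\sqrt{\Delta/(8\mu)}\ge\sqrt{\Delta/L}$. Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'(t)=-\mu\min\{t,(4\varrho-t)_+\}$.

Fix a smooth function $\psi(z,y)=\psi_1(z)\psi_2(\|y\|^2)$ with values in $[0,1]$ such that
\[
\psi=1\ \text{ if }z\ge0.95\text{ and }\|y\|\le0.85,\qquad
\psi=0\ \text{ if }z\le0.9\text{ or }\|y\|\ge0.9 .
\]
Its gradient and Hessian are bounded in norm independently of the dimension, and $\nabla\psi=0$ wherever $\psi=0$. Let
\[
F(x)=\phi\big(\|(z,y)\|\big)+c_1\Delta\sin\big(w\sqrt{L/\Delta}\big)\,\psi(z/\varrho,y/\varrho).
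\]
The first summand is $\mu$-smooth and takes values in $[-\Delta/2,0]$. Since $\varrho^{-2}\le L/\Delta$, the second is $(L/2)$-smooth for a small enough absolute constant $c_1\in(0,1/2]$. Thus $F$ is $L$-smooth and $\inf F\ge-\Delta$.

Let $z_k=\varrho(1+\vartheta)^{k-k_*}$ and $x_1=(z_1,0,0)$. Then $F(x_1)\le0$, and $z_1\le\varrho/4$ by \eqref{Omega.eq}. The stochastic gradient is
\[
g(x)=\nabla F(x)+\sigma'\,1[z\le z_1]\,(0,\xi,0),\qquad\sigma'=\frac{\varrho}{\eta\,\Omega_{k_*}},
\]
where $\xi$ is uniform over the signed coordinate vectors of $\R^{N^2}$. We have $\varrho/\eta=\sqrt{\Delta\mu/8}/\vartheta\le R_2\sqrt{L\Delta}\le\sigma e^\ell$. By \eqref{Omega.eq}, $\sigma'\le\sigma$, so Assumption~\ref{F.assum} holds with $\beta=0$.

\subsection{Proof of Theorem~\ref{gap.thm}}

With probability at least $1-\binom N2/N^2\ge1/2$, the vectors $\xi^{(1)},\dots,\xi^{(N)}$ drawn in the first step are orthonormal. On this event, we claim that for $2\le k\le k_*$,
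\[
x_k^{(j)}=(z_k,y_k^{(j)},0),\qquad y_k^{(j)}=-\eta\sigma'(1+\vartheta)^{k-2}\sum_i(\Phi_k)_{ij}\,\xi^{(i)}.
\]
This holds for $k=2$ because $\nabla F(x_1)=-\mu x_1$. If it holds for $k$, then
\[
\|y_k^{(j)}\|=\varrho\,\Omega_k/\Omega_{k_*}=z_k\sqrt{\chi_k/\chi_{k_*}},
\]
and so $z_k\le\|y_k^{(j)}\|\le\varrho$. At such a point, the factor $\psi$ and its gradient vanish, and $\|(z,y)\|\le2\varrho$. There is no noise, since $z_k>z_1$. The gradient step therefore multiplies each model by $1+\vartheta$, and applying $T_k$ gives the formula for $k+1$.

The average model is $u_k=(z_k,\bar y_k,0)$. By \eqref{chi.eq},
\[
\|\bar y_k\|=\frac{\|y_k^{(j)}\|}{\sqrt{N\chi_k}}\le\sqrt{2/3}\,\varrho\le0.85\varrho .
\]
If $0\le k_*-k\le1/(20\vartheta)$, then $z_k\ge0.95\varrho$, which also forces $k\ge2$. At each of these steps, $\psi(z_k/\varrho,\bar y_k/\varrho)=1$, and so $\partial_wF(u_k)=c_1\sqrt{L\Delta}$. There are at least $1/(20\vartheta)$ such steps. Hence
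\[
\cE(\eta,K)\ge\frac{c_1^2L\Delta}{40\,\vartheta K}\ge\frac{c_1^2}{2560}\cdot\frac{L\Delta R_2}{\ell K}.
\]
This proves the theorem. \qed

\end{document}
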